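# A short proof of Ekeland's variational principle under local completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper, bounded below, locally lower semicontinuous function on a Hausdorff locally convex space, and let $S$ be a locally closed, bounded convex set containing $0$. Qiu proved Ekeland's principle for $f$, perturbed by the Minkowski functional of $S$, when either $S$ or the initial sublevel set of $f$ is locally complete. We prove this theorem and its seminorm version from the definitions, with one recursion and one estimate. No drop theorem, ordering principle or Banach space version of Ekeland's principle is used. We also give short proofs of the equivalence with the corresponding drop theorem and Phelps lemma.

*Keywords:* Ekeland's variational principle; Local completeness; Minkowski functional; Drop theorem

## 1. Introduction

Ekeland's principle [5] says that a proper, lower semicontinuous, bounded below function on a complete metric space has a strict minimum after a small perturbation by the distance. Hamel [8] established versions of it in sequentially complete locally convex spaces. Qiu [14] weakened the hypotheses to local ones, recalled in Section 2, and required completeness of just one of two sets. Throughout, $X$ is a Hausdorff locally convex space and
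$$p_S(v)=\inf\{t>0: v\in tS\},\qquad \inf\emptyset=+\infty .$$
Qiu's main theorem has two forms.

**Theorem 1.1** [14, Theorem 3.2]. *Let $f:X\to(-\infty,+\infty]$ be locally lower semicontinuous and bounded below, let $f(x_0)<+\infty$, and let $\alpha>0$. Let $S\subset X$ be a locally closed, bounded convex set containing $0$. If $S$ or $\{f\le f(x_0)\}$ is locally complete, then some $z\in X$ satisfies*

(i) $f(z)+\alpha p_S(z-x_0)\le f(x_0)$;

(ii) $f(z)<f(x)+\alpha p_S(x-z)$ *for every $x\ne z$.*

**Theorem 1.2** [14, Theorem 3.1]. *Let $f$ and $x_0$ be as above. Let $\{p_\lambda\}_{\lambda\in\Lambda}$ be seminorms defining the topology of $X$, and let $\alpha_\lambda>0$. If $\bigcap_\lambda\{\alpha_\lambda p_\lambda\le1\}$ or $\{f\le f(x_0)\}$ is locally complete, then some $z\in X$ satisfies*

(i) $f(z)+\alpha_\lambda p_\lambda(z-x_0)\le f(x_0)$ *for every $\lambda$;*

(ii) *for every $x\ne z$ there is $\mu\in\Lambda$ with $f(z)<f(x)+\alpha_\mu p_\mu(x-z)$.*

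The proof in [14] follows Penot [10] and applies the drop theorem of [13] in $X\times\mathbb R$. The drop theorem is also the starting point of the vector version in [7]. A second route, used in [8] and [14, Theorem 4.1], builds an auxiliary normed space and applies Ekeland's principle there. It then has to transfer the conclusion back to $X$. A third route verifies the hypotheses of an ordering principle, such as that of Brézis and Browder [2]. Park [9] and Cobzaş [3] do this under sequential completeness. For further results involving local completeness, see [1,16].

The proof below needs none of these reductions, and it uses neither closedness of the order sections nor semicontinuity of $p_S$. It encloses each order section in the intersection of a sublevel set with a small copy of $S$. Either completeness hypothesis makes these intersections locally complete, and the triangle inequality does the rest.

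The ingredients are not new. The choice of successive almost minimizers is classical [2,6]; see also [4] and [15, Theorem 2.1]. An estimate like (3) below occurs for semimetrics in Turinici [17, Proposition 8]. According to [14, Remark 5.3], the referee(s) of that paper observed that Theorem 1.2 can be proved by induction, but no such proof is given there. Our contribution is the arrangement just described, which covers both theorems and both completeness hypotheses at once. We have not seen it elsewhere, although we have not examined the proofs in [1,16].

Section 2 contains the definitions and Section 3 the whole proof. Section 4, on which that proof does not depend, treats the equivalences.

## 2. Local completeness

We take real scalars. Regarding a complex space as a real one changes none of the following notions. A *disc* is a bounded absolutely convex set $B$, and $E_B$ is its span with the norm $p_B$.

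**Definition 2.1** [11, Chapter 5]. A sequence is *locally convergent* (*locally Cauchy*) if it is convergent (Cauchy) in some $E_B$. A set is *locally closed* if it contains the local limits of its sequences. It is *locally complete* if each of its locally Cauchy sequences converges locally to one of its points. A function is *locally lower semicontinuous* if all its sets $\{f\le r\}$, $r\in\mathbb R$, are locally closed.

Finitely many bounded sets always lie in one disc, so translations and positive dilations preserve local closedness and local completeness. Local convergence implies convergence in $X$. Hence local limits are unique, and closed sets and locally complete sets are locally closed. The intersection of a locally complete set with a locally closed set is clearly locally complete.

If $S$ is convex and contains $0$, then $sS+tS=(s+t)S$ for $s,t\ge0$. Thus $p_S$ is subadditive, and
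$$\{p_S<\varepsilon\}\subset\varepsilon S\subset\{p_S\le\varepsilon\}\qquad(\varepsilon>0).$$

## 3. Ekeland's variational principle

We state the result under the one hypothesis that the argument uses.

**Theorem 3.1.** *Let $f:X\to(-\infty,+\infty]$ be bounded below, let $f(x_0)<+\infty$, and let $\alpha>0$. Let $S$ be a bounded convex set containing $0$. Suppose that*
$$Q(x,\varepsilon)=(x+\varepsilon S)\cap\{f\le f(x)\}$$
*is locally complete whenever $\varepsilon>0$ and $f(x)\le f(x_0)$. Then some $z\in X$ satisfies* (i) *and* (ii) *of Theorem 1.1.*

**Proof.** Dividing $f$ by $\alpha$, we may take $\alpha=1$. Write $p=p_S$, and for $f(x)<+\infty$ put
$$F(x)=\{y\in X: f(y)+p(y-x)\le f(x)\}.$$
Then $x\in F(x)$, and subadditivity gives
$$y\in F(x)\ \Longrightarrow\ F(y)\subset F(x).\tag{1}$$

For $n\ge1$ choose $x_n\in F(x_{n-1})$ with $f(x_n)<\inf f(F(x_{n-1}))+1/n$. Every $y\in F(x_n)$ lies in $F(x_{n-1})$, so $0\le p(y-x_n)\le f(x_n)-f(y)<1/n$. Therefore
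$$F(x_n)\subset Q_n:=Q(x_n,1/n).\tag{2}$$

By (1) and (2), $x_m\in Q_n\subset x_n+\frac1nS$ for $m\ge n\ge 1$. So $(x_m)_{m\ge1}$ is Cauchy in $E_B$ for any disc $B\supset S\cup\{x_1\}$. Each $Q_n$ is locally complete and contains a tail of the sequence. Hence the sequence has a local limit $z$ lying in every $Q_n$.

For $m>n\ge0$, the relations $z\in Q_m$ and $x_m\in F(x_n)$ give
$$f(z)+p(z-x_n)\le f(x_m)+p(x_m-x_n)+p(z-x_m)\le f(x_n)+\frac1m.\tag{3}$$
Thus $z\in F(x_n)$ for all $n$, and the case $n=0$ is (i).

If $x\in F(z)$, then (1) and (2) give $x-x_n\in\frac1nS$ for all $n\ge1$. As $S$ is bounded, $x_n\to x$, and so $x=z$. This is (ii). $\square$

**Proof of Theorem 1.1.** For $f(x)\le f(x_0)$, the set $Q(x,\varepsilon)$ is the intersection of the locally closed sets $x+\varepsilon S$, $\{f\le f(x)\}$ and $\{f\le f(x_0)\}$. The first or the last of these is locally complete, so Theorem 3.1 applies. $\square$

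**Proof of Theorem 1.2.** The set $S=\bigcap_\lambda\{\alpha_\lambda p_\lambda\le1\}$ is closed, bounded and convex, contains $0$, and has $p_S=\sup_\lambda\alpha_\lambda p_\lambda$. Apply Theorem 1.1 with $\alpha=1$. $\square$

## 4. Equivalence with the drop theorem and the Phelps lemma

For a nonempty convex set $B$, write
$$D(x,B)=\{x+t(b-x):0\le t\le1,\ b\in B\},\qquad \operatorname{cone}(B)=\{sb:s\ge0,\ b\in B\}.$$
The results of this section are due to Qiu [13,14], and the constructions go back to Phelps [12] and Penot [10].

**Lemma 4.1** (cf. [13, Lemma 2.1]). *Let $B$ be nonempty, bounded and convex. If $B$ is locally closed (locally complete), then so is $D(x,B)$.*

**Proof.** Let $y_n=x+t_n(b_n-x)$, with $t_n\in[0,1]$ and $b_n\in B$, be locally convergent (locally Cauchy). It suffices to find a subsequence with a local limit in $D(x,B)$, so assume $t_n\to t$. If $t=0$, then $y_n\to x$ locally, because $B$ is bounded. If $t>0$, then $b_n=x+(y_n-x)/t_n$, for large $n$, is locally convergent (locally Cauchy). It therefore has a local limit $b\in B$, and $y_n\to x+t(b-x)$ locally. $\square$

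**Theorem 4.1** [14, Theorems 1.5 and 5.1]. *Let $A,B\subset X$ be nonempty and locally closed, with at least one of them locally complete. Let $B$ be bounded and convex, let $K=\operatorname{cone}(B)$, and let $x_0\in A$.*

(a) (Drop theorem.) *If $0\notin\operatorname{cl}(A-B)$, then $A\cap D(z,B)=\{z\}$ for some $z\in A\cap D(x_0,B)$.*

(b) (Phelps lemma.) *If $0\notin\operatorname{cl}B$ and $A\cap(x_0+K)$ is bounded, then $A\cap(z+K)=\{z\}$ for some $z\in A\cap(x_0+K)$.*

**Proof.** Fix seminorms $p_\lambda$ defining the topology.

(a) Put $D=D(x_0,B)$ and $M=A\cap D$. By Lemma 4.1, $M$ is locally complete. Take a continuous seminorm $q\ge1$ on $A-B$. The function $d(x)=\inf_{b\in B}q(x-b)$ is continuous and convex, vanishes on $B$, and is at least $1$ on $A$. Let $f=d$ on $M$ and $f=+\infty$ elsewhere, so that its sublevel sets are locally complete. Choose $\alpha_\lambda>0$ with $\alpha_\lambda p_\lambda\le1$ on $D-D$, and let $z\in M$ be given by Theorem 1.2.

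If $y=z+t(b-z)\in A\cap D(z,B)$, then $y\in M$, and for all $\lambda$,
$$f(y)+\alpha_\lambda p_\lambda(y-z)\le(1-t)f(z)+t\le f(z).$$
Hence $y=z$.

(b) By separation, there is a continuous linear functional $\ell\ge1$ on $B$. It is bounded on $M=A\cap(x_0+K)$, so $M=A\cap D(x_0,x_0+cB)$ for large $c$. By Lemma 4.1, $M$ is locally complete. Let $f=-\ell$ on $M$ and $f=+\infty$ elsewhere. Choose $\alpha_\lambda>0$ with $\alpha_\lambda p_\lambda\le1$ on $B$, and let $z\in M$ be given by Theorem 1.2.

If $y=z+sb\in A\cap(z+K)$, then $y\in M$, and for all $\lambda$,
$$f(y)+\alpha_\lambda p_\lambda(y-z)\le f(z)-s+s=f(z).$$
Hence $y=z$. $\square$

**Theorem 4.2.** *Theorem 1.1, Theorem 1.2 and the two parts of Theorem 4.1, each asserted for all $X$, imply one another.*

**Proof.** It remains to derive Theorem 1.1 from either part of Theorem 4.1. Normalize so that $\alpha=1$, $x_0=0$ and $f(0)=0$. Put $c=1-\inf f$, and in $X\times\mathbb R$ let
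$$A=\{(x,r):f(x)\le r\le0\},\qquad B=cS\times\{-c\}.$$
Both sets are locally closed. If $\{f\le0\}$ is locally complete then so is $A$, and if $S$ is locally complete then so is $B$.

For $s\ge0$ we have $\{p_S\le s\}=sS$. This follows from local closedness when $s>0$ and from boundedness when $s=0$. Thus
$$K=\operatorname{cone}(B)=\{(x,r):p_S(x)\le-r\}.$$
On $A$ we have $r\ge1-c$. So $A\cap K$ is bounded, and the origin lies in neither $\operatorname{cl}(A-B)$ nor $\operatorname{cl}B$.

Let $a=(z,-s)\in A\cap K$. A point of $A\cap(a+K)$ has the form $a+t(w,-1)$ with $w\in S$ and $0\le t<c-s$. Since $z\in sS$, we have $a+(c-s)(w,-1)\in B$. Consequently $A\cap(a+K)\subset D(a,B)$.

As $D(0,B)\subset K$, either part of Theorem 4.1 now supplies $a=(z,-s)\in A\cap K$ with $A\cap(a+K)=\{a\}$. Then $f(z)+p_S(z)\le-s+s=0$, which is (i). If $f(x)+p_S(x-z)\le f(z)$, then $(x,f(x))\in A\cap(a+K)$, so $x=z$. This is (ii). $\square$

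**Remark 4.1.** Caristi's theorem follows as usual. Under the hypotheses of Theorem 1.1, let $T:X\to2^X$ have nonempty values and satisfy
$$f(y)+\alpha p_S(y-x)\le f(x)\qquad(y\in Tx).$$
The point $z$ of that theorem satisfies (i) and $Tz=\{z\}$. Conversely, this assertion gives back Theorem 1.1 when $Tx$ is the set of all $y$ obeying the inequality. The seminorm version is the same.

Here (i) replaces the condition $z\in Tx_0$ printed in [14, Corollaries 3.3 and 3.4], which can fail. For an example, take $X=\mathbb R$, $f=p_S=|\cdot|$, $\alpha=1$ and $x_0=2$, with $T2=\{1\}$ and $Tx=\{0\}$ for $x\ne2$.
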